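\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\var}{\operatorname{var}}

\title{On the complexity of variable-once resolution\\ in planar $2$CNF formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resolution refutation is variable-once (Var-ROR) if it resolves on each variable at most once. For $2$CNF formulas, it is {\bf NP-complete} to decide whether such a refutation exists, or equivalently, whether there is a minimal unsatisfiable sub-formula of deficiency one. We show that for planar $2$CNF formulas the problem can be solved in quadratic time. The same bound holds for clause-once refutations of planar $2$CNF formulas with at most three occurrences of each variable. In contrast, we show that finding two variable-disjoint implication chains with given ends is {\bf NP-complete} in planar $2$CNF formulas, even with three occurrences per variable and all four ends on one face. Thus, unless ${\bf P}={\bf NP}$, Schrijver's disjoint paths theorem does not extend from planar digraphs to planar bidirected graphs. Together, these results determine which unions of the four families of deficiency one are hard to detect in planar $2$CNF formulas.
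\end{abstract}

\section{Introduction}

Read-once resolution gives up completeness in exchange for short proofs. A read-once (ROR) refutation \cite{IM95} uses each clause at most once, and a variable-once (Var-ROR) refutation uses each variable at most once as a matching variable (see \cite{Sze01,KWS}). An unsatisfiable formula may have neither, so their existence is a decision problem of its own.

Kleine B\"uning, Wojciechowski and Subramani \cite{KWS} proved that both problems are {\bf NP-complete} for $2$CNF formulas. They also showed that a $2$CNF formula has a Var-ROR refutation exactly when it has a sub-formula in MU($1$), the class of minimal unsatisfiable formulas with one more clause than variables. The $2$CNF formulas in MU($1$) fall into four families \cite{AK}. Kullmann and Clewer \cite{KC} recently showed that Families I and II, which contain unit clauses, can be detected in polynomial time, whereas Families III and IV are each {\bf NP-complete} to detect.

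These hardness proofs for $2$CNF start from the problem of finding two disjoint paths in a digraph. The vertex-disjoint version of that problem is {\bf NP-complete} in general \cite{FHW}, but Schrijver \cite{Sch} solved it in polynomial time for planar digraphs. It is therefore natural to ask whether Var-ROR decidability is easy for planar formulas. We have not found this question in the literature.

Schrijver's theorem does not answer it. The implication graph of a planar formula need not be planar, and a path through a literal must exclude the complementary literal as well. In other words, the formula is a bidirected graph, and even Menger's theorem fails in planar bidirected graphs \cite{BGGJR}. It turns out that the disjoint paths problem is hard in this setting, while the refutation problem is easy.

We prove the following for planar $2$CNF formulas with $m$ clauses.
\begin{enumerate}
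\item In $O(m^2)$ time one can find a Var-ROR refutation or determine that none exists (Theorem \ref{main}). The same holds for ROR if each variable occurs at most three times (Corollary \ref{ror}).
\item It is {\bf NP-complete} to decide whether two given pairs of literals are joined by variable-disjoint implication chains. This holds even if each variable occurs at most three times and the four ends lie on one face (Theorem \ref{hard}).
\item Detecting a sub-formula in a fixed union of the four families is {\bf NP-complete} if the union includes Family III but not Family IV. For every other union it is in {\bf P} (Theorem \ref{families}).
\end{enumerate}

The algorithm uses left-first search, a standard tool for planar path problems (see, e.g., \cite{RWW}). The new point is that one half of a refutation can be shrunk until it is determined by a single implication. The reduction borrows from Fortune, Hopcroft and Wyllie \cite{FHW} the idea of a sequence of switches in which each path keeps the other on course. Our switch uses complementary literals to achieve this in the plane.

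Section \ref{prelim} fixes notation, and Section \ref{shape} describes the shape of Var-ROR refutations. The algorithm is in Section \ref{alg} and the reduction is in Section \ref{red}. Section \ref{fam} treats the four families, and Section \ref{conc} lists what is left open.

\section{Preliminaries}
\label{prelim}

A $2$CNF formula $\Phi$ is a set of $m$ clauses, each consisting of one literal or of two literals over distinct variables. The variable of a literal $L$ is $\var(L)$. We write the clause $(\neg L\vee K)$ also as $L\to K$. A resolution step derives $(\alpha\vee\beta)$ from $(\alpha\vee x)$ and $(\neg x\vee\beta)$, and we say that it resolves $x$. A refutation is a derivation of the empty clause $\sqcup$.

\begin{definition}
A refutation is a {\bf Var-ROR} refutation if no two steps resolve the same variable. It is an {\bf ROR} refutation if each step removes its two premises from the current multi-set of clauses and adds its resolvent.
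\end{definition}

The {\bf implication graph} $G(\Phi)$ has the literals as vertices. A clause $L\to K$ gives the arcs $L\to K$ and $\neg K\to\neg L$, and a unit clause $(L)$ gives the arc $\neg L\to L$. A path repeats no literal, but it may repeat a variable. Reversing a path and complementing its literals gives another path, its {\bf contraposition}. A {\bf chain} is a path that repeats no variable. It may have length $0$. Chains are {\bf disjoint} if they share no variable.

\begin{definition}
The multigraph $H(\Phi)$ has a vertex for each variable and an edge for each binary clause, joining its two variables. We call $\Phi$ {\bf planar} if $H(\Phi)$ is planar.
\end{definition}

This agrees with the usual definition by the variable-clause incidence graph. If each edge of $H(\Phi)$ is marked with the signs of its two literals, we obtain a bidirected graph whose paths correspond to the chains of $\Phi$.

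\section{The Structure of Var-ROR Refutations}
\label{shape}

\begin{definition}
A {\bf blossom} with {\bf base} $L$ is a path
\[\neg L=K_0\to K_1\to\cdots\to K_r\to K_{r+1}=L\]
in which $K_0,\dots,K_r$ have distinct variables. Its {\bf inner variables} are those of $K_1,\dots,K_r$. It is {\bf trivial} if $r=0$, that is, if it is the unit clause $(L)$.
\end{definition}

The name is taken from matching theory. A non-trivial blossom traces a cycle in $H(\Phi)$, possibly of length two. Its contraposition has the same base and traces the same cycle in the other direction.

\begin{definition}
A {\bf barbell} $(O,S,O')$ consists of blossoms $O$ and $O'$ with bases $L$ and $L'$, and a chain $S$ from $L$ to $\neg L'$, called the {\bf bar}. The inner variables of $O$, the inner variables of $O'$ and the variables of $S$ must form three disjoint sets.
\end{definition}

The roles of the two blossoms can be exchanged by contraposing $S$. The clause sets of barbells are exactly the $2$CNF formulas in MU($1$); see \cite{AK} and \cite[Section 3.1]{KC}. In Family I both blossoms are trivial, and in Family II exactly one is. If neither is trivial, the formula is in Family III when the bar has length $0$, and in Family IV otherwise.

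The next lemma follows from this classification and \cite[Theorem 4.1]{KWS}. We include a direct proof.

\begin{lemma}
\label{barbell}
A $2$CNF formula has a Var-ROR refutation if and only if it contains a barbell.
\end{lemma}

\begin{proof}
Given a barbell, resolve the inner variables of $O$ and of $O'$ in order, obtaining $(L)$ and $(L')$. Then resolve along $S$ to obtain $(\neg L')$, and finally $\sqcup$. This uses each variable and each clause once.

Conversely, take a Var-ROR refutation in which every step contributes to $\sqcup$. If a clause contains a literal over $x$, then the unique step resolving $x$ lies on every route from that clause to $\sqcup$. That step removes only one literal from each premise, so no clause is a tautology. Moreover, no clause is a premise of two steps, since these would resolve its two variables and each would have to precede the other. Thus the refutation is a tree, and the variables of a clause are not resolved in its derivation.

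By induction along the tree, we obtain the following.
\begin{enumerate}
\item For a binary clause $K\to L$ there is a chain from $K$ to $L$ whose variables, other than the ends, are resolved in the derivation of the clause.
\item For a unit clause $(L)$ there are a blossom and a chain from its base to $L$ that avoids its inner variables. All their variables except $\var(L)$ are resolved in the derivation of $(L)$.
\end{enumerate}
Indeed, a step with two binary premises concatenates two chains. This gives a chain if the resolvent is binary and a blossom if it is a unit clause. A step with one unit premise and one binary premise extends the chain in (2). The pieces are otherwise disjoint, because no variable is resolved twice. The structures for the two premises of the last step form a barbell.
\end{proof}

\begin{example}
The formula with clauses $(x_1\vee x_2)$, $(x_3\vee x_4)$ and $(\neg x_i\vee\neg x_j)$, for $i\in\{1,2\}$ and $j\in\{3,4\}$, is unsatisfiable \cite{KWS}. Its graph is $K_4$, which has no two edge-disjoint cycles, so it contains no barbell. Hence Var-ROR is incomplete even for planar formulas with three occurrences per variable.
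\end{example}

Let $L=L_0\to L_1\to\cdots$ be a path from $L$ to $\neg L$, and let $j$ be the first index at which a variable repeats, say $L_j=\neg L_i$ with $i<j$. Then $L_0,\dots,L_i$ is a chain and $L_i,\dots,L_j$ is a blossom with base $\neg L_i$. We say that they are obtained by {\bf cutting} the path. (The initial part $L_0,\dots,L_j$ is a nearly regular path in the sense of \cite{KC}.)

\begin{lemma}
\label{complete}
Given a blossom $O$, we can extend it to a barbell $(O,S,O')$, or determine that this is impossible, in $O(m)$ time.
\end{lemma}

\begin{proof}
Let $L$ be the base of $O$. Delete all clauses that contain an inner variable of $O$, and search for a path from $L$ to $\neg L$. If one is found, cutting it gives $S$ and $O'$. Conversely, if $(O,S,O')$ is a barbell, then $S$, $O'$ and the contraposition of $S$ form a walk from $L$ to $\neg L$ that uses no deleted clause.
\end{proof}

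\section{The Complexity of Var-ROR for Planar 2CNF}
\label{alg}

By Lemma \ref{complete}, it is enough to find one blossom of a barbell. A planar formula can have exponentially many blossoms, but we show that at most $2m$ of them need to be tried.

Until Theorem \ref{main}, let $\Phi$ have no unit clauses, and fix an embedding of $H(\Phi)$ in the sphere.

\begin{definition}
The {\bf left-first search} from an arc $\neg L\to K$ is the following depth-first search in $G(\Phi)$. It marks $\neg L$, follows the given arc, and marks each literal that it enters. On entering a literal $M$ along an edge $e$, it scans the other edges at $\var(M)$ in clockwise order from $e$, that is, from left to right. It descends along each edge that carries an arc from $M$ to an unmarked literal. If it reaches $L$, it stops and returns the current path from $\neg L$ to $L$. If it retreats from $K$, it returns nothing.
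\end{definition}

Note that the search marks literals, not variables.

Let $(O,S,O')$ be a barbell, let $L$ be the base of $O$, and let $C$ be the cycle traced by $O$. The drawing of $S\cup O'$, with the point $\var(L)$ removed, is non-empty, connected and disjoint from $C$. It therefore lies in one of the two open discs bounded by $C$. We call the other disc the {\bf pocket} of the barbell.

\begin{definition}
A barbell is {\bf tight} if no barbell whose bar is at least as long has a pocket properly contained in its pocket.
\end{definition}

There are finitely many barbells. Hence, if $\Phi$ contains a barbell, then it contains a tight one whose bar is at least as long. The next lemma says that the pocket of a tight barbell only leads backwards.

\begin{lemma}
\label{pocket}
Let $(O,S,O')$ be tight, where $O$ is $\neg L=K_0\to\cdots\to K_{r+1}=L$, and let $1\le i\le r$. Let $W$ be a walk in $G(\Phi)$ from $K_i$ to a literal $M$ with $\var(M)$ on $C$. If all edges and inner vertices of $W$ lie in the pocket, then $M\in\{K_0,\dots,K_i\}$.
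\end{lemma}

\begin{proof}
Suppose not. We may assume that $W$ is a path. Either $M=K_j$ with $i<j\le r+1$, or $M=\neg K_j$ with $1\le j\le r$. In the first case let $T$ be $K_j\to\cdots\to K_{r+1}$, and in the second let $T$ be $\neg K_j\to\cdots\to\neg K_0$. In both cases $T$ is a chain from $M$ to $L$ that contains none of the literals $K_0,\dots,K_i$.

Thus $K_0\to\cdots\to K_i$, followed by $W$ and then by $T$, is a path from $\neg L$ to $L$ in the closure of the pocket. Cutting it gives a chain $R$ from $\neg L$ to some literal $N$, and a blossom $O^*$ with base $\neg N$. Since $K_0\to\cdots\to K_i$ and $T$ are chains, $O^*$ contains an edge of $W$. Hence its cycle $C^*$ differs from $C$.

Let $S^*$ be the contraposition of $R$ followed by $S$. The closure of the pocket meets $S\cup O'$ only in $\var(L)$, which is the first variable of $R$. Therefore $(O^*,S^*,O')$ is a barbell, and its bar is at least as long as $S$.

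The open disc outside the old pocket is disjoint from $C^*$ and contains the edges of $O'$. So it is disjoint from the new pocket, and the new pocket is contained in the old one. The containment is proper because $C^*\ne C$. This contradicts tightness.
\end{proof}

\begin{lemma}
\label{search}
If $(O,S,O')$ is tight, then $O$ or its contraposition is returned by the left-first search from its first arc.
\end{lemma}

\begin{proof}
Contraposing $O$ does not change the pocket, so we may assume that the pocket lies to the left of $O$. We show by induction on $i=1,\dots,r+1$ that the search enters $K_i$ with current path $K_0,\dots,K_i$, and that at this moment all other marked literals have their variables in the pocket.

This is clear for $i=1$. Assume it for some $i\le r$. The edges scanned at $K_i$ before the edge of $O$ leading to $K_{i+1}$ are exactly the edges at $\var(K_i)$ that lie in the pocket. Whenever the exploration of such an edge meets an arc to a literal whose variable is on $C$, that literal is one of $K_0,\dots,K_i$ by Lemma \ref{pocket}. It is therefore already marked. So these explorations mark only literals in the pocket, and all of them return to $K_i$. The search then proceeds to $K_{i+1}$, which is still unmarked.

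For $i=r+1$, the search reaches $L$ and returns $O$.
\end{proof}

\begin{theorem}
\label{main}
Given a planar $2$CNF formula with $m$ clauses, we can find a Var-ROR refutation and a sub-formula in MU($1$), or determine that neither exists, in $O(m^2)$ time.
\end{theorem}

\begin{proof}
We look for a barbell as follows.
\begin{enumerate}
\item Apply Lemma \ref{complete} to each unit clause.
\item Delete the unit clauses, and embed the remaining graph in linear time \cite{HT}.
\item Run the left-first search from each arc. Whenever it returns a blossom, apply Lemma \ref{complete} to that blossom.
\end{enumerate}
If some barbell has a trivial blossom, Step 1 succeeds. If some barbell has no trivial blossom, then the remaining formula has a tight barbell, and Step 3 succeeds by Lemma \ref{search}. There are at most $2m$ arcs, and each takes $O(m)$ time. A barbell is a sub-formula in MU($1$), and Lemma \ref{barbell} turns it into a refutation.
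\end{proof}

\begin{corollary}
\label{ror}
The ROR problem can be solved in $O(m^2)$ time for planar $2$CNF formulas in which each variable has a literal that occurs at most once. This includes those with at most three occurrences of each variable.
\end{corollary}

\begin{proof}
In an ROR refutation, no step increases the number of occurrences of a literal, and a step resolving $x$ consumes an occurrence of $x$ and one of $\neg x$. So for these formulas every ROR refutation is a Var-ROR refutation. Conversely, the refutation built from a barbell is an ROR refutation.
\end{proof}

\section{The Complexity of Disjoint Chains for Planar 2CNF}
\label{red}

Lemma \ref{pocket} depends on the freedom to move the base of a blossom. When the ends of the chains are prescribed, the problem becomes hard.

\begin{theorem}
\label{hard}
Given a planar $2$CNF formula without unit clauses and variables $s_1,t_1,s_2,t_2$, it is {\bf NP-complete} to decide whether there are disjoint chains from $s_1$ to $t_1$ and from $s_2$ to $t_2$. This holds even if every variable occurs at most three times, and the four given variables occur once each and lie on a common face.
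\end{theorem}

Membership in {\bf NP} is clear. We reduce from the satisfiability of a planar CNF formula $\Psi$ in which each clause has two or three literals, and each variable occurs exactly three times and with both signs. This is a standard variant of planar $3$SAT \cite{Lic}. To obtain it, eliminate unit clauses and pure literals. Then give each occurrence of a variable its own copy, and join the copies by a cycle of implications in their order in the embedding.

The two chains will run side by side along a curve, through a sequence of gadgets.

\paragraph{The curve.}
Embed the incidence graph $I$ of $\Psi$ in the plane. Take a spanning tree, using temporary edges if $I$ is disconnected. Let $\gamma$ be the boundary of a thin neighborhood of the tree, cut open at a point not on $I$, and oriented.

At each vertex $z$ of $I$, choose an angle between two consecutive edges. If $z$ is a variable, choose it between occurrences of opposite signs. Where $\gamma$ passes this angle, insert a detour close to $z$. The detour turns around $z$, against the direction of $\gamma$, and crosses each edge at $z$ once. It stops just short of closing the circle, runs in to $z$, and comes back out through the gap.

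Now $\gamma$ is a simple arc that visits every vertex of $I$ and has a linear number of crossings with edges. The crossings divide each edge into at least two pieces, which we call {\bf links}. The following properties hold.
\begin{enumerate}
\item At a crossing, there is one link on each side of $\gamma$.
\item At a vertex, all links are on the same side of $\gamma$. At a variable, the two links of equal sign are consecutive on that side.
\item Of the two ends of a link, the one that comes first on $\gamma$ is a crossing.
\end{enumerate}

We place a gadget at each crossing and each vertex, and number the gadgets $1,\dots,n$ along $\gamma$. Gadget $j$ has entrance variables $a_{j-1},b_{j-1}$ and exit variables $a_j,b_j$, with the $a$'s on the left. Within one gadget we write these as $a,b$ and $a',b'$. All its other variables are new. Some clauses are designated as {\bf plugs}. The gadgets are drawn in Figure \ref{gadgets}.

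\paragraph{Switches.}
The gadget at a crossing is a {\bf switch}. It has the clauses
\begin{gather*}
a\to y,\quad b\to y,\quad y\to p,\quad y\to q,\quad a\to\neg p,\quad b\to\neg q,\\
\neg q\to c,\quad \neg p\to\neg c,\quad d\to a',\quad d\to b',
\end{gather*}
a {\bf left side} with clauses $p\to a'$ and $c\to d$, and a {\bf right side} with clauses $q\to b'$ and $\neg c\to d$. It is symmetric under exchanging $a,p,c,a'$ with $b,q,\neg c,b'$. Its {\bf left state} is the pair of chains
\[a\to y\to p\to a',\qquad b\to\neg q\to c\to d\to b',\]
and its {\bf right state} is the mirror image.

If the switch is the later end of its left link, then $p\to a'$ is the plug for that link. If it is the earlier end, we replace the left side by a {\bf socket} with new variables $u,v,w$:
\[p\to u\to w\to a',\qquad c\to v\to d,\qquad u\to v\to\neg w.\]
The left state then uses the first two of these three chains. The right side is treated symmetrically.

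\paragraph{Selectors.}
The gadget at a vertex is a {\bf selector}. We describe it for links on the left, and reflect it otherwise. It consists of the clause $b\to b'$ and two or three {\bf routes} from $a$ to $a'$. For a clause of $\Psi$ with three literals, the routes are
\[a\Rightarrow g\to h\to a',\qquad a\to\neg g\Rightarrow k\to a',\qquad a\to\neg h\to\neg k\Rightarrow a',\]
where $\Rightarrow$ denotes a plug. For a clause with two literals, they are
\[a\Rightarrow g\to a',\qquad a\to\neg g\Rightarrow a'.\]
For a variable of $\Psi$ we use these two routes, but subdivide one plug into two plugs by a new variable. The plugs are assigned to the links in their order along $\gamma$. By property (2), we can arrange that one route of a variable has the plugs of its positive occurrences, and the other has those of its negative occurrences.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=.9,every node/.style={inner sep=1.5pt}]
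\node (a) at (0,1) {$a$}; \node (b) at (0,-1) {$b$};
\node (y) at (1,0) {$y$};
\node (p) at (2,1) {$p$}; \node (q) at (2,-1) {$q$};
\node (c) at (3,0) {$c$}; \node (d) at (7,0) {$d$};
\node (u) at (4.3,1) {$u$}; \node (w) at (5.7,1) {$w$};
\node (v) at (5,.3) {$v$};
\node (A) at (8,1) {$a'$}; \node (B) at (8,-1) {$b'$};
\draw (a)--(y)--(p) (b)--(y)--(q) (a)--(p)--(c) (b)--(q)--(c);
\draw (p)--(u)--(w)--(A) (c)--(v)--(d) (u)--(v)--(w) (A)--(d)--(B);
\draw (c) to[bend right=22] (d);
\draw[ultra thick] (q)--(B);
\draw[dashed] (u)--(4.3,1.8) (w)--(5.7,1.8);
\end{tikzpicture}

\bigskip
\begin{tikzpicture}[scale=.9,every node/.style={inner sep=1.5pt}]
\node (a) at (0,0) {$a$}; \node (A) at (5,0) {$a'$};
\node (g) at (1.5,1) {$g$}; \node (k) at (3.5,1) {$k$};
\node (h) at (2.5,0) {$h$};
\node (b) at (0,-.7) {$b$}; \node (B) at (5,-.7) {$b'$};
\draw (a)--(g)--(h)--(k)--(A) (a)--(h)--(A) (b)--(B);
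\draw[ultra thick] (a) to[bend left=40] (g) (g)--(k) (k) to[bend left=40] (A);
\node (a2) at (6.5,0) {$a$}; \node (A2) at (9.5,0) {$a'$};
\node (g2) at (8,1) {$g$};
\node (b2) at (6.5,-.7) {$b$}; \node (B2) at (9.5,-.7) {$b'$};
\draw (a2)--(g2)--(A2) (b2)--(B2);
\draw[ultra thick] (a2) to[bend left=40] (g2) (g2) to[bend left=40] (A2);
\end{tikzpicture}
\caption{Top: a switch with a socket on its left side and a plug on its right side. Bottom: the two selectors. Plugs are thick, and the dashed edges follow a link.}
\label{gadgets}
\end{figure}

\paragraph{Assembly.}
By property (3), each link has a socket at its earlier end and a plug $L\to K$ at its later end. We delete the plug, and add either the clauses $L\to u$ and $\neg w\to K$, or the clauses $L\to w$ and $\neg u\to K$. The plug is thereby replaced by one of the chains
\[L\to u\to v\to\neg w\to K,\qquad L\to w\to\neg v\to\neg u\to K.\]
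We choose the alternative in which the two new edges run along the link without crossing.

Finally, we add the clauses $s_1\to a_0$, $s_2\to b_0$, $a_n\to t_1$ and $b_n\to t_2$. The resulting formula $\Phi$ is planar and is constructed in polynomial time. Its four terminals lie on the face in which $\gamma$ was cut open.

We say that a gadget {\bf occupies} one of its links if the chains, between the entrances and the exits of that gadget, use the variable $u$ of that link's socket. For disjoint chains, no link is occupied by both of its gadgets.

\begin{lemma}
\label{forced}
Let $P$ and $Q$ be disjoint chains in $\Phi$ from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Then $P$ passes $a_0,\dots,a_n$ and $Q$ passes $b_0,\dots,b_n$, in order. They cross each switch in its left or right state, so that it occupies one of its links. Each selector occupies all links of at least one of its routes.
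\end{lemma}

\begin{proof}
We follow both chains one gadget at a time. Suppose that the statement holds for the earlier gadgets, and that $P$ and $Q$ have reached the literals $a$ and $b$. All arcs leaving these literals belong to the current gadget.

First, each plug of the current gadget behaves like the clause it replaced. Its socket belongs to an earlier switch. Apart from the two ends of the plug, the outside neighbors of $\{u,v,w\}$ are among the variables $p,q,c,d,a',b'$ of that switch. Both states use all six of these variables. So a chain that enters the socket from one end of the plug must leave by the other end. It then occupies the link, and arrives at the literal to which the plug would have led.

{\em Selectors.} We may assume that the links are on the left. Then $Q$ moves to $b'$, and $P$ can leave the gadget only at the literal $a'$. With three routes, the only literals reachable from $a$ without a plug are $\neg g$, $\neg h$ and $\neg k$. So $P$ uses a plug, which is the only plug of its route. With two routes, $P$ either follows $a\Rightarrow g$ or moves to $\neg g$. In the latter case it must follow $\neg g\Rightarrow a'$, since the only alternative leads back to $\neg a$.

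{\em Switches.} The chain $P$ moves to $y$ or $\neg p$, and $Q$ moves to $y$ or $\neg q$. The successors of $\neg p$ are $\neg y$ and $\neg c$, and those of $\neg q$ are $\neg y$ and $c$. Neither chain can enter $\neg y$, whose only successors are $\neg a$ and $\neg b$. If neither chain moved to $y$, then both would need the variable $c$. So by symmetry we may assume that $P$ moves to $y$ and $Q$ moves to $\neg q$.

Then $P$ must move to $p$ and $Q$ must move to $c$. The arcs $p\to\neg a$ and $c\to p$ lead to used variables, so both chains continue along the left side. If this side has a plug, $P$ reaches $a'$ and $Q$ reaches $d$. If it is a socket, $P$ moves to $u$ and $Q$ moves to $v$. The successors of $u$ are $w$ and $v$, so $P$ moves to $w$. The successors of $v$ are $d$ and $\neg w$, so $Q$ moves to $d$. The successors of $w$ are $a'$ and $\neg v$, so $P$ moves to $a'$. In either case, $Q$ must now move from $d$ to $b'$. This is the left state.
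\end{proof}

\begin{lemma}
\label{equiv}
$\Phi$ has disjoint chains from $s_1$ to $t_1$ and from $s_2$ to $t_2$ if and only if $\Psi$ is satisfiable.
\end{lemma}

\begin{proof}
Suppose that the chains exist. By Lemma \ref{forced}, the selector of each variable occupies all its links of one sign. Assign the variable so that its literal of this sign is false.

The selector of any clause occupies a link, on some edge $e$ of $I$. If $e$ has $\ell$ switches, then it has $\ell+1$ links. The switches and the clause selector occupy distinct links, and hence all of them. So the variable selector does not occupy its link on $e$, and the literal of $e$ is true. Thus $\Psi$ is satisfied.

Conversely, take a satisfying assignment and choose a true literal in each clause. In each clause selector, use the route of the chosen literal. In each variable selector, use the route of its false literal. On the edge of a chosen literal, let every switch occupy the link towards the variable. On every other edge, let every switch occupy the link towards the clause. No socket is used twice, so we obtain two disjoint chains.
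\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
It remains to reduce the number of occurrences. Around each variable of $\Phi$, the edges in which it occurs positively are consecutive. To check this in Figure \ref{gadgets}, we list these edges.
\begin{center}
\begin{tabular}{c|l@{\qquad}c|l}
variable & positive edges & variable & positive edges\\ \hline
$a_j,b_j$ & those from the preceding part & $u$ & to $p$, and along the link\\
$y$ & to $a$ and $b$ & $v$ & to $c$ and $u$\\
$p,q$ & to $y$ and $c$ & $w$ & to $u$, and along the link\\
$c$ & to $q$, and along the right side & $g,k$ & the two plug edges\\
$d$ & those of the two sides & $h$ & to $g$ and $k$
\end{tabular}
\end{center}
Sockets on the right are symmetric, and all other variables occur at most twice.

Replace each variable that occurs more than three times by a tree of implications between new variables. The positive occurrences feed a binary tree directed towards its root. One implication joins this root to the root of a binary tree directed outwards, which feeds the negative occurrences. Since the positive edges are consecutive, this can be done within a small disc around the variable. Each new variable occurs at most three times.

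A chain that crosses the tree goes from a positive occurrence to a negative one, or the other way, and always uses the middle implication. Every such passage is possible. So the tree admits exactly the passages that the variable did, and only one at a time. Lemma \ref{equiv} therefore remains valid for the new formula.
\end{proof}

\section{Families of Deficiency One in Planar 2CNF}
\label{fam}

For arbitrary $2$CNF formulas, detecting a union of families is {\bf NP-complete} as soon as the union includes Family III or Family IV \cite[Theorems 5.5 and 5.6]{KC}. Planarity separates these two families.

\begin{theorem}
\label{families}
Fix $\mathcal F\subseteq\{\mathrm{I},\mathrm{II},\mathrm{III},\mathrm{IV}\}$. Deciding whether a planar $2$CNF formula has a sub-formula in one of the families in $\mathcal F$ is {\bf NP-complete} if $\mathrm{III}\in\mathcal F$ and $\mathrm{IV}\notin\mathcal F$. Otherwise, it is in {\bf P}.
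\end{theorem}

\begin{proof}
For the polynomial cases, it suffices to detect Family I, Family II, Family IV, and the union of Families III and IV.

Family I can be detected in cubic time in any $2$CNF formula \cite[Corollary 6.3]{KC}. As in Lemma \ref{complete}, Family II is present exactly when, for some unit clause $(L)$, the binary clauses give a path from $L$ to $\neg L$. The union of Families III and IV is detected by applying Theorem \ref{main} to the binary clauses.

For Family IV, delete the unit clauses. If there is a barbell whose bar has positive length, then there is a tight one. By Lemma \ref{search}, we may assume that its first blossom $O$ is returned by a left-first search. For each returned blossom $O$, with base $L$, try each arc $L\to K$ with $\var(K)$ not on $O$. Test whether some path from $K$ to $\neg K$ avoids all variables of $O$. As in Lemma \ref{complete}, such an arc and path exist exactly when $O$ extends to a barbell whose bar has positive length.

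Now let $\mathrm{III}\in\mathcal F$ and $\mathrm{IV}\notin\mathcal F$. A barbell is a certificate, so the problem is in {\bf NP}. Take the formula constructed for Theorem \ref{hard} and a new variable $x$. Substitute $x$ for $s_1$ and $t_2$, and $\neg x$ for $t_1$ and $s_2$. The result is planar, because the terminals lie on one face. It has no unit clauses, so Families I and II are absent.

A sub-formula in Family III consists of two blossoms with complementary bases and disjoint inner variables. The variable of the bases occurs four times, so it must be $x$. The blossom with base $\neg x$ uses both clauses containing $\neg x$, which are the former clauses of $s_1$ and $t_1$. Up to contraposition, it is therefore a chain from $s_1$ to $t_1$. Likewise, the other blossom is a chain from $s_2$ to $t_2$. Conversely, two such disjoint chains become a sub-formula in Family III. Hardness follows from Theorem \ref{hard}.
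\end{proof}

\section{Conclusion}
\label{conc}

Var-ROR decidability takes quadratic time for planar $2$CNF formulas, although the disjoint paths problem behind its hardness in general remains {\bf NP-complete} for these formulas. The algorithm shrinks a blossom at the cost of a longer bar. Family III does not allow this, and it is the only family that remains hard to detect.

We have not settled the ROR problem for all planar $2$CNF formulas. If both literals of a variable occur twice, the parts of an ROR refutation may cross at that variable, and the pocket argument fails. We also leave open the complexity of Var-ROR on other fixed surfaces, where a blossom need not bound a disc, and that of finding a shortest Var-ROR refutation of a planar formula.

\end{document}
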